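# The Limits of Dynamic Thresholding: Minimax Lower Bounds Beyond Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash trains on the pseudo-labeled examples whose loss is below a decreasing threshold. Its analysis assumes that the optimal loss is zero. We determine what any thresholding rule can achieve without this assumption. A rule receives $n$ labeled examples. It may also ask, adaptively and without limit, for the mass and average gradient of the unlabeled population below any loss threshold at any model. Suppose the losses are smooth, the risk is well conditioned, a fraction $\alpha\le1/50$ of the unlabeled data is wrong, and clean losses at the optimum are at most $\nu$. In high dimension the minimax excess risk is then $\Theta(\nu\min\{\alpha^2,1/n\})$. Small excess risk $\epsilon$ therefore requires $\Omega(\nu/\epsilon)$ labels, even under the Tsybakov-type condition of Dash. For the squared distance loss and approximate answers, we determine up to logarithmic factors the trade-off between the number of labels and the distance of the queried models. Finally, a second threshold on the difference of two losses gives excess risk $O(\alpha\sigma^2)$ with no labels, where $\sigma^2$ bounds the covariance of the clean gradients.

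## 1 Introduction

Semi-supervised learning (SSL) with pseudo labels must decide which generated labels to trust. FixMatch (Sohn et al., 2020) uses a fixed confidence level. Dash (Xu et al., 2021) keeps an example when its current loss is below a threshold that decays geometrically. The guarantee stated for Dash is error $\epsilon$ from $O(1/\epsilon)$ unlabeled examples, after a labeled warm-up whose size does not depend on $\epsilon$.

That guarantee assumes a nonnegative loss with optimal value zero, an assumption that is introduced as costing no generality. It excludes any noise in the clean data. One might hope to handle noise with a better schedule, with feedback from the labeled set, or with learned weights in place of a hard cut. This leads to the following question.

<p align="center"><b>When the optimal loss is positive, can any rule that selects examples by their loss replace labeled data?</b></p>

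We show that, in the worst case, it can do so only down to a fixed accuracy.

- For smooth, well-conditioned problems in high dimension, the optimal error of thresholding is $\Theta(\nu\min\{\alpha^2,1/n\})$ (Theorem 1). In our construction the selected examples have average gradient exactly $w/2$, at every model $w$ and every threshold, wherever the optimum lies. A geometric threshold with a floor, followed by supervised SGD, matches the bound.
- The obstruction persists for the squared distance loss on bounded data. With answers of inverse-polynomial accuracy at models of norm at most $R$, the optimal error is $\widetilde\Theta(\min\{\alpha\sigma/\sqrt n,\ \alpha^2/R^2\})$ for $1\le n\le\sigma^{-2}$ and $1\le R\le\sqrt\alpha/\sigma$ (Theorem 2).
- The obstruction comes from using one loss value per example. With two, polynomially many queries give error $O(\alpha\sigma^2)$ without labels (Theorem 3).

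## 2 Related Work

Selection or weighting by loss underlies self-paced learning (Kumar et al., 2010), iterative trimming (Shen and Sanghavi, 2019), learned weighting functions (Shu et al., 2019) and quantile filtering for SGD (Haddock et al., 2026). The closest negative results that we know concern particular procedures. The geometric median has error of order $\alpha\sqrt d$ on contaminated Gaussians (Lai et al., 2016), and poisoning attacks can evade standard loss-based sanitization (Koh et al., 2022). These results leave room for other schedules and weights, and for rules guided by trusted data. Our lower bounds cover all such rules in the query model of Section 4.

Algorithms that inspect individual gradients attain excess risk $O(\alpha\sigma^2)$ on strongly convex problems (Diakonikolas et al., 2019; see also Prasad et al., 2020). Theorem 3 recovers this known rate from threshold counts alone. It combines the spectral filter of Diakonikolas et al. (2017) with the random features of Rahimi and Recht (2007). Selection by a difference of losses is used in practice by Mindermann et al. (2022).

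Charikar et al. (2017) introduced semi-verified learning, which combines a small trusted sample with a large untrusted one. One of our upper bounds uses the subspace estimator of Liu et al. (2023) for that model. The lower bounds in those papers apply to unrestricted algorithms, so they cannot separate losses from gradients.

Our model is a restricted form of statistical queries (Kearns, 1998). Moment matching and its duality with polynomial approximation are standard tools (Lepski et al., 1999; Diakonikolas, Kane and Stewart, 2017). Here exponentially many instances agree on every permitted query, so the bounds hold for any number of queries.

## 3 Preliminary and Background

### 3.1 Problem Setting

An example $\xi$ determines a loss $f(\cdot;\xi):\mathbb R^d\to[0,\infty)$. For a clean distribution $P$, let
$$F(w)=\mathbb E_{P}f(w;\xi),\qquad \Delta(w)=F(w)-\min F .$$
The labeled data are $n$ independent examples from $P$. The pseudo-labeled data follow
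$$M=(1-\alpha)P+\alpha Q,$$
where $Q$ describes the wrong examples. As in the analysis of Dash, this mixture is fixed during training and augmentations are ignored. The *error* of an output $\hat w$ is $\mathbb E\Delta(\hat w)$.

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Dash: Selection with a Geometric Threshold

After a supervised warm-up, Dash repeats $w_{t+1}=w_t-\eta g_t$. Here $g_t$ averages $\nabla f(w_t;\xi)$ over the examples of a fresh batch with $f(w_t;\xi)\le\rho_t$, and $\rho_t$ decays geometrically. Its analysis writes $q=1-\alpha$ and assumes the Polyak–Łojasiewicz (PL) inequality and $\min F=0$. It also assumes, for some $b>0$ and $\theta\ge1$ and on a sublevel set of $F$, that
$$Q\big(f(w;\xi)\le F(w)\big)\le bF(w)^\theta. \tag{1}$$
Our proofs do not use the convergence theorem of Xu et al. (2021).

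## 4 Threshold Queries: A Model of Selection by Loss

A **threshold query** $(w,\rho)$ asks for
$$T_M(w,\rho)=\Big(M\big(f(w;\xi)\le\rho\big),\ \ \mathbb E_M\big[\nabla f(w;\xi)\,\mathbf 1\{f(w;\xi)\le\rho\}\big]\Big).$$
An answer has *tolerance* $\tau$ if it is within distance $\tau$ of this vector. The perturbation may depend arbitrarily on the instance and on the queries so far. A **thresholding algorithm** is any randomized procedure that sees the labeled examples in full, makes finitely many adaptive threshold queries, and outputs a model.

Dash with population batches is a thresholding algorithm. So are its variants with quantile, non-monotone or validation-tuned thresholds, and with any optimizer. Soft weights can also be simulated. If the loss lies in $[0,B]$ and $K$ is $L$-Lipschitz, approximate $K$ by a step function of mesh $h$. Then $O(1+B/h)$ queries give $\mathbb E_MK(f(w;\xi))$ with error
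$$O\big(Lh+(\|K\|_\infty+LB)\tau\big). \tag{2}$$
Weighted gradients are obtained in the same way.

The model excludes rules that inspect individual unlabeled gradients or follow one example across several models. A small extension of the second kind is the **paired query** $(w,\rho,w',\rho')$, which asks only for
$$M\big(f(w;\xi)\le\rho,\ \ f(w';\xi)-f(w;\xi)\le\rho'\big).$$

## 5 Complexity Results

**Assumption 1.** For parameters $\nu,\sigma\in(0,1]$:

1. Every loss, under $P$ or $Q$, is nonnegative and has a $1$-Lipschitz gradient.
2. $F$ attains its minimum, $F(0)\le1$, and the PL inequality $\|\nabla F(w)\|^2\ge\frac12\Delta(w)$ holds for all $w$.
3. For every minimizer $w_*$, we have $f(w_*;\xi)\le\nu$ almost surely under $P$.
4. $\operatorname{Cov}_P(\nabla f(w;\xi))\preceq\sigma^2I$ for all $w$.

All proofs are in the appendices.

**Theorem 1.** *Let $0<\alpha\le1/50$, $n\ge0$ and $d\ge\max\{C/\alpha,\sigma^{-2}\}$. With exact answers, the minimax error of thresholding algorithms under Assumption 1 is*
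$$\Theta\big(\nu\min\{\alpha^2,1/n\}\big).$$
*The lower bound holds even if every loss is $\frac14$-strongly convex and, on the unit ball, is $1$-Lipschitz with values in $[0,1]$.*

**Remark.** The term $\nu\alpha^2$ is attained by the threshold $\rho_t=8(4/5)^t+(2+320\alpha^2)\nu$. For $n\le\alpha^{-2}$, a geometric schedule with a floor is therefore optimal up to constants. The experiments of Xu et al. also use a floor. Appendix A.3 extends the lower bound to Dash with finite fresh batches.

We impose boundedness only on a ball because a bounded smooth function satisfying the PL inequality on all of $\mathbb R^d$ is constant. Otherwise gradient ascent would increase $\Delta$ geometrically.

Condition (1) does not remove the obstruction.

**Corollary 1.** *Fix $q\in(0,1)$, $b>0$, $\theta\ge1$ and $\nu\in(0,1]$. There are $d_0,\epsilon_0>0$ such that the following holds for $d\ge d_0$ and $\epsilon\le\epsilon_0$. Consider the instances with clean fraction $q$ that satisfy Assumption 1 with $\sigma=d^{-1/2}$ and satisfy (1) at every $w$. A thresholding algorithm with error at most $\epsilon$ on all of them needs $n\ge c\nu/\epsilon$ labels.*

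For fixed $\nu>0$, this is the order of the number of labels that SGD needs with no unlabeled data.

The wrong examples in Theorem 1 have specially constructed losses. The next result uses one standard loss for all examples.

**Theorem 2.** *Let $f(w;x)=\frac12\|w-x\|^2$. Let $P$ and $Q$ range over distributions on the unit ball with $\operatorname{Cov}(P)\preceq\sigma^2I$. Queries must satisfy $\|w\|\le R$ and are answered with tolerance $\tau$. Put $\Lambda=\log(1/\tau)$, and suppose*
$$\alpha\le\tfrac1{50},\quad 1\le n\le\sigma^{-2},\quad 1\le R\le\frac{\sqrt\alpha}{\sigma},\quad 0<\tau\le\Big(\frac{\alpha\sigma}{d}\Big)^{C},\quad d\ge C(\sigma^{-2}+\Lambda).$$
*Then the minimax error of thresholding algorithms lies between $c\Lambda^{-4}r$ and $C\Lambda r$, where*
$$r=\min\Big\{\frac{\alpha\sigma}{\sqrt n},\ \frac{\alpha^2}{R^2}\Big\}.$$
*The upper bound uses time polynomial in $d/(\alpha\sigma)$.*

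**Remark.** Take $\alpha=1/50$, $\sigma^2\asymp\epsilon$, $d\asymp1/\epsilon$ and inverse-polynomial $\tau$. To reach error $O(\epsilon)$, a thresholding algorithm must use $\widetilde\Omega(1/\epsilon)$ labels or be allowed to query models of excess risk $\widetilde\Omega(1/\epsilon)$. The upper limits on $n$ and $R$ are the points at which $r$ reaches the filtering rate $\alpha\sigma^2$.

**Theorem 3.** *Let $0<\alpha\le1/50$ and $N=d/(\alpha\sigma)$. Under Assumption 1, error $O(\alpha\sigma^2)$ is attainable with no labeled data, using $\operatorname{poly}(N)$ time and paired queries of tolerance $N^{-C}$.*

**Remark.** By Hoeffding's inequality, polynomially many unlabeled examples suffice to answer these queries with high probability. Take $\alpha=1/50$, $\nu=1$, $\sigma^2=c\epsilon$ and $d\asymp1/\epsilon$. The number of labels needed for small error $\epsilon$ is then $\Theta(1/\epsilon)$ with threshold queries and zero with paired queries.

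## 6 Conclusion

With positive optimal loss, no choice of thresholds improves the worst-case $1/\epsilon$ label complexity of supervised learning on smooth, well-conditioned problems. For the squared distance loss, selection near good models meets a similar barrier. When the clean gradient covariance and the contamination are small, comparing two losses of the same example overcomes it. Our lower bounds do not address exact interpolation or pseudo labels that change during training. The logarithmic gap in Theorem 2 also remains open.

## A Proof of Theorem 1

### A.1 Information in the Labeled Data

Both lower bounds reduce to the following instance of Assouad's argument. Let $\zeta\in\mathbb R^m$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$.

**Lemma 1.** *Suppose $7\delta\sqrt n\le s$. Every estimator $\hat\mu$ based on $n$ independent copies of $\delta v+s\zeta$ satisfies*
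$$\max_{v\in\{\pm1\}^m}\mathbb E\|\hat\mu-\delta v\|^2\ge m\delta^2/4.$$

*Proof.* The square root of the density has a weak derivative of $L^2$ norm $\pi/2$. Flipping one sign of $v$ therefore changes the root density of one observation by at most $\pi\delta/s$ in $L^2$. The square of this Hellinger distance is subadditive over products. Hence the two laws of the sample have total variation distance at most $\pi\delta\sqrt n/s<1/2$. For uniform $v$, each coordinate of $\hat\mu$ has the wrong sign with probability at least $1/4$, and a wrong sign costs at least $\delta^2$. ∎

### A.2 The Lower Bound

We choose the wrong examples so that the distribution of $f(w;\xi)-\frac14\|w\|^2$ under $M$ depends on neither the model nor the instance.

**Form of the losses.** Let $\psi(w)=\chi(\|w\|^2)w$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. Then $\|\psi\|\le1$, and the first two derivatives of $\psi$ are bounded independently of $d$.

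Call a smooth function $h:\{\|y\|<2\}\to[0,1]$ *admissible* if $\|\nabla h\|\le c_0$ and $\|\nabla^2h\|\le c_0$. Associate with it the loss
$$f_h(w)=\tfrac14\|w\|^2+\tfrac\nu2\,h\big(\psi(w/\sqrt\nu)\big).$$
For a small absolute constant $c_0\le1/8$, the second term has gradient norm at most $1/2$ and Hessian norm at most $1/4$. So $f_h$ is nonnegative, $1$-smooth and $\frac14$-strongly convex. On the unit ball it is $1$-Lipschitz and at most $1$.

**Clean examples.** For $v\in\{\pm1\}^d$, put
$$s=\frac{c_0}{2\sqrt d},\qquad \delta=\min\Big\{\frac{s}{7\sqrt n},\frac{c_1\alpha}{\sqrt d}\Big\},\qquad \mu=\delta v,\qquad X=\mu+s\zeta,$$
where $c_1\le c_0/2$ is chosen below. Then $\|X\|\le c_0$. Let $U\in[\frac14,\frac34]$ be independent of $X$, with a fixed $C^\infty$ distribution function $\Phi$. The function $h(y)=U-\langle y,X\rangle$ is admissible. Let $P_v$ be the law of the corresponding loss.

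The gradient of $F$ vanishes at $w_*=\sqrt\nu\mu$, because $\psi$ is the identity near $\mu$. Strong convexity gives the PL inequality and
$$\Delta(w)\ge\tfrac18\|w-\sqrt\nu\mu\|^2. \tag{3}$$
Also $F(0)\le1$ and $f(w_*;\xi)\le\nu$. The gradient covariance is at most $Cs^2I$, which is at most $I/d\preceq\sigma^2I$ for small $c_0$.

**Wrong examples.** Define
$$D(y,u)=\Phi(u)-\mathbb E\Phi(u+\langle y,X\rangle),\qquad H(y,u)=u+\frac{1-\alpha}{\alpha}D(y,u).$$
Since $|\langle y,X\rangle|<1/4$, we have $H(y,0)=0$ and $H(y,1)=1$. Put
$$\beta=\|\mu\|+\|\mathbb EXX^\top\|\le2c_1\alpha+1/d.$$
For a unit vector $e$, Taylor's theorem gives
$$
\begin{aligned}
\partial_u^jD&=-\Phi^{(j+1)}(u)\langle y,\mu\rangle+O(\mathbb E\langle y,X\rangle^2), &&j=1,2,\\
\langle e,\nabla_y\partial_u^jD\rangle&=-\Phi^{(j+1)}(u)\langle e,\mu\rangle+O(\mathbb E|\langle y,X\rangle\langle e,X\rangle|), &&j=0,1,\\
\nabla_y^2D&=-\mathbb E[\Phi''(u+\langle y,X\rangle)XX^\top].
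\end{aligned}
$$
All of these are $O(\beta)$. Take $c_1$ small and $d\ge C/\alpha$. Then every first and second derivative of $H(y,u)-u$ has norm at most $c_0/8$. In particular $H_u\ge1/2$.

For $t\in[0,1]$, define $V_t(y)\in[0,1]$ by $H(y,V_t(y))=t$. Implicit differentiation gives
$$\nabla V_t=-\frac{H_y}{H_u},\qquad \nabla^2V_t=-\frac{H_{yy}+H_{yu}\nabla V_t^\top+\nabla V_tH_{yu}^\top+H_{uu}\nabla V_t\nabla V_t^\top}{H_u}.$$
Both have norm at most $c_0$, so $V_t$ is admissible. Let $Q_v$ be the law of $f_{V_t}$ for $t$ uniform on $[0,1]$. The pair $(P_v,Q_v)$ satisfies Assumption 1.

**The answers carry no information.** Under $M_v=(1-\alpha)P_v+\alpha Q_v$, for $u\in[0,1]$,
$$\Pr(h(y)\le u)=(1-\alpha)\mathbb E\Phi(u+\langle y,X\rangle)+\alpha H(y,u)=(1-\alpha)\Phi(u)+\alpha u.$$
Thus $Y(w)=f(w;\xi)-\frac14\|w\|^2$ has an atomless law that depends on neither $w$ nor $v$.

For fixed $a$, the function $w\mapsto\mathbb E\min\{Y(w),a\}$ is constant. Its integrand is uniformly Lipschitz and is almost surely differentiable at any given $w$. Dominated convergence gives $\mathbb E[\nabla Y(w)\mathbf 1\{Y(w)\le a\}]=0$. This holds for all $w$ and $a$, so
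$$T_{M_v}(w,\rho)=\Pr\big(Y\le\rho-\tfrac14\|w\|^2\big)\cdot(1,\ w/2). \tag{4}$$

The right side does not depend on $v$. Any thresholding algorithm is therefore an estimator based on the labeled examples alone, and these are functions of $(U,X)$. Lemma 1 and (3) show that, for some $v$, its error is at least
$$\nu d\delta^2/32\ge c\nu\min\{\alpha^2,1/n\}.\qquad∎$$

### A.3 Finite Batches and Proof of Corollary 1

**Finite batches.** Run Dash on these instances with fresh finite batches and step sizes $\eta_t$ fixed in advance. Thresholds and batch sizes may depend on the whole past. Dash leaves $g_t$ undefined when nothing is selected. In that case use the gradient $w_t/2$ of the common regularizer.

By (4), $\mathbb E[g_t\mid\text{past}]=w_t/2$. Given the labeled data and the warm start $w_1$, the expected iterate after $T$ steps is therefore $\prod_{t\le T}(1-\eta_t/2)\,w_1$. This is an estimator based on labeled data alone. Since $F$ is convex, Jensen's inequality gives the same lower bound for Dash.

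**Proof of Corollary 1.** Put
$$\kappa=\min\{b(\nu/16)^\theta,\ q/50\},\qquad \alpha'=\frac{(1-q)\kappa}{q+(1-q)\kappa}\le\frac1{50}.$$
Construct $P_v,Q_v,M_v$ with contamination $\alpha'$. Let $f_1$ be the loss with $h\equiv1$, and set $Q'_v=\kappa Q_v+(1-\kappa)\delta_{f_1}$.

Clean functions $h$ take values in $[\frac18,\frac78]$ on the unit ball. Hence $\nu/16\le F(w)<f_1(w)$ for all $w$, and
$$Q_v'\big(f(w;\xi)\le F(w)\big)\le\kappa\le bF(w)^\theta.$$
The law $qP_v+(1-q)Q_v'$ is a fixed mixture of $M_v$ and $\delta_{f_1}$, so its answers do not depend on $v$. For $d\ge C/\alpha'$, the worst-case error is again at least $c\nu\min\{\alpha'^2,1/n\}$. Take $\epsilon_0=c\nu\alpha'^2/2$. ∎

### A.4 The Upper Bound

A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$. The PL inequality in Assumption 1 implies $\operatorname{dist}(w,\arg\min F)^2\le8\Delta(w)$ (Karimi et al., 2016, Theorem 2 and its proof). Expanding around the nearest minimizer shows that, almost surely under $P$,
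$$f(w;\xi)\le2\nu+8\Delta(w). \tag{5}$$
Smoothness and the PL inequality also give, for every vector $g$,
$$\Delta(w-g)\le\tfrac34\Delta(w)+\tfrac12\|g-\nabla F(w)\|^2. \tag{6}$$

Let $D_t=(4/5)^t+40\alpha^2\nu$ and $\rho_t=2\nu+8D_t$. Start from $w_0=0$ and set $w_{t+1}=w_t-g_t$, where $g_t$ is the mean gradient of the selected population.

Suppose $\Delta(w_t)\le D_t$, as holds for $t=0$. By (5), all clean examples are selected, so at most an $\alpha$ fraction of the selection is wrong. Every selected gradient has norm at most $\sqrt{2\rho_t}$. Hence $\|g_t-\nabla F(w_t)\|^2\le8\alpha^2\rho_t$, and (6) gives
$$\Delta(w_{t+1})\le(\tfrac34+32\alpha^2)D_t+8\alpha^2\nu\le D_{t+1}.$$
After finitely many steps, $\Delta\le41\alpha^2\nu\le\nu$.

If $n>\alpha^{-2}$, continue with one pass of SGD over the labeled examples, using $\eta_j=8/(j+32)$ for $0\le j<n$. Since $\mathbb E_P\|\nabla f\|^2\le2\Delta+2\nu$, the expected errors satisfy
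$$e_{j+1}\le(1-\eta_j/2+\eta_j^2)e_j+\eta_j^2\nu\le\Big(1-\frac2{j+32}\Big)e_j+\frac{64\nu}{(j+32)^2}.$$
Induction gives $e_n\le64\nu/(n+32)$. ∎

## B Proof of Theorem 2

### B.1 The Lower Bound

We first hide the clean mean from all low-degree polynomials. We then add independent coordinates that make every permitted query close to such a polynomial. The first step must lose no power of the dimension.

**Lemma 2.** *Let $m,k\ge1$ be integers and let $\lambda>0$. There is a distribution $Q_0$ on $\mathbb R^m$ with*
$$\|z\|\le C\lambda\sqrt{m+k}\ \text{ a.s.},\qquad (\mathbb E|\langle u,z\rangle|^k)^{1/k}\le C\lambda\sqrt k\,\|u\|\ \text{ for all }u,$$
*and with the following property. Whenever $\|\mu\|\le c_2\alpha\lambda k^{-3/2}$, there is a distribution $Q_\mu\le2Q_0$ such that $(1-\alpha)\delta_\mu+\alpha Q_\mu$ and $(1-\alpha)\delta_0+\alpha Q_0$ have the same moments up to degree $2k$. Here $c_2\in(0,1)$ is an absolute constant.*

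*Proof.* Markov's polynomial inequality states that $\|p'\|_\infty\le2k^2\|p\|_\infty$ on $[0,1]$ when $\deg p\le k$. It implies $|p(0)|\le2\sup_{[1/(4k^2),1]}|p|$. Substitute $t^2$ for the variable and apply the Hahn–Banach and Riesz theorems. We obtain a signed measure $\gamma$ on $[\frac1{2k},1]$, of total variation at most $2$, such that $\pi(0)=\int\pi\,d\gamma$ for every even polynomial $\pi$ of degree at most $2k$.

Now let $p$ be a polynomial on $\mathbb R^m$ of degree at most $2k$, and let $g$ be a standard Gaussian vector. For each $y$, the function $t\mapsto\mathbb Ep(y+\lambda tg)$ is such an even polynomial. A Gaussian change of measure gives
$$p(\mu)-p(0)=\int\mathbb E\big[p(\lambda tg)(L_t-1)\big]\,d\gamma(t), \tag{7}$$
where $L_t=\exp(\langle a,g\rangle-\|a\|^2/2)$ and $a=\mu/(\lambda t)$. We have $\|a\|\le2c_2\alpha/\sqrt k$. The inequality $|e^x-1|\le|x|e^{|x|}$, Cauchy–Schwarz and Gaussian moment bounds give
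$$\|L_t-1\|_{2k}\le C\sqrt k\,\|a\|\le Cc_2\alpha.$$

Write $Y=p(\lambda tg)$. Gaussian hypercontractivity for degree $2k$ states that $\|Y\|_4\le3^k\|Y\|_2$ (O'Donnell, 2014, Chapters 9 and 11). Interpolation then yields
$$\|Y\|_2\le9^k\|Y\|_1,\qquad \|Y\|_{2k/(2k-1)}\le\|Y\|_1^{1-1/k}\|Y\|_2^{1/k}\le9\|Y\|_1.$$
By Hölder's inequality, the integrand in (7) has absolute value at most $Cc_2\alpha\|Y\|_1$.

Choose the constant in $E=\{\|g\|^2\le C(m+k)\}$ so that $\Pr(E^c)\le81^{-k}/4$. Cauchy–Schwarz gives $\mathbb E[|Y|\mathbf 1_{E^c}]\le\frac12\|Y\|_1$, and so $\|Y\|_1\le2\mathbb E[|Y|\mid E]$.

Let $Q_0$ be the law of $\lambda tg$, where $t$ is drawn from the normalized measure $|\gamma|$ and $g$ is independently drawn conditional on $E$. It satisfies the two stated bounds. For small $c_2$ we have shown that
$$|p(\mu)-p(0)|\le\alpha\,\mathbb E_{Q_0}|p|.$$
By Hahn–Banach in $L^1(Q_0)$, there is a function $h$ with $|h|\le\alpha$ and $p(\mu)-p(0)=\mathbb E_{Q_0}[ph]$ for all these $p$. Taking $p=1$ shows that $h$ has mean zero. The distribution $Q_\mu=(1-\frac{1-\alpha}{\alpha}h)Q_0$ has the required properties. ∎

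Next take $\lceil\sigma^{-2}/k\rceil$ disjoint blocks of $2k+3$ coordinates. Define a random vector $y$ by choosing one block uniformly, filling it with independent $N(0,\frac1{100k})$ entries, and setting all other coordinates to zero. Then $\operatorname{Cov}(y)\preceq\sigma^2I$. A Chernoff bound gives $\Pr(\|y\|>1/2)\le2^{-k}$.

**Lemma 3.** *For any vector $w_2$, unit vector $e$ and $j\in\{0,1\}$, the function*
$$\Psi_j(t)=\mathbb E\big[\langle e,y\rangle^j\,\mathbf 1\{\|y-w_2\|^2\le t\}\big]$$
*is $C^k$ and satisfies $\|\Psi_j^{(k)}\|_\infty\le(50k)^k$.*

*Proof.* Condition on the block, and rotate it so that $\langle e,y\rangle$ depends only on its first coordinate. For $G\sim N(0,a)$ and real $b,u$,
$$\big|\mathbb Ee^{iu(G-b)^2}\big|=\Big|(1-2iau)^{-1/2}\exp\frac{iub^2}{1-2iau}\Big|\le(1+4a^2u^2)^{-1/4}.$$
Apply this to the other $2k+2$ coordinates, with $a=1/(100k)$. The first coordinate contributes a factor of modulus at most $1$. So the Fourier transform of $d\Psi_j$ is bounded by $(1+4a^2u^2)^{-(k+1)/2}$. Fourier inversion gives
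$$\|\Psi_j^{(k)}\|_\infty\le\frac1{2\pi}\int\frac{|u|^{k-1}\,du}{(1+4a^2u^2)^{(k+1)/2}}\le(2a)^{-k}.\qquad∎$$

**The instances.** For a large constant $C_1$ and a small constant $c_3$, set
$$k=\lceil C_1\Lambda\rceil,\qquad m=\Big\lceil\frac{\alpha\sqrt n}\sigma\Big\rceil,$$
$$\lambda=c_3\min\Big\{\frac1{\sqrt{m+k}},\frac1{R\sqrt k}\Big\},\qquad \delta=\min\Big\{\frac\sigma{7\sqrt n},\frac{c_2\alpha\lambda}{k^{3/2}\sqrt m}\Big\}.$$
The hypotheses give $\sigma^2\le\alpha$ and $m\sigma^2\le2\alpha\le1/25$.

Let $\tilde y$ be $y$ conditioned on $\|y\|\le1/2$. By symmetry it has mean zero, and its covariance is at most that of $y$. All examples have the form
$$x=(z+\sigma\zeta,\ \tilde y)\in\mathbb R^m\times\mathbb R^{d-m},$$
with $z,\zeta,\tilde y$ independent. The assumption on $d$ leaves room for the blocks.

For $v\in\{\pm1\}^m$, clean examples have $z=\delta v$ and wrong examples have $z\sim Q_{\delta v}$. Call the mixture $M_v$. For small $c_3$, all examples lie in the unit ball. The clean distribution has mean $(\delta v,0)$ and covariance at most $\sigma^2I$. Let $M_0$ be the reference law obtained from $z\sim(1-\alpha)\delta_0+\alpha Q_0$.

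**All answers are close.** Fix a query $(w,\rho)$ with $w=(w_1,w_2)$ and $\|w\|\le R$. By Cauchy–Schwarz, replacing $\tilde y$ with $y$ changes $T_{M_v}$ and $T_{M_0}$ by at most $CR2^{-k/2}$. Make this replacement, condition on $\zeta$, and put
$$u=w_1-\sigma\zeta,\qquad t_0=2\rho-\|u\|^2,\qquad A(z)=2\langle u,z\rangle-\|z\|^2.$$
An example is selected exactly when $\|y-w_2\|^2\le t_0+A(z)$. The selected mass is therefore $\mathbb E\Psi_0(t_0+A)$. The gradient components along a unit vector $e$ in $\mathbb R^m$ or in $\mathbb R^{d-m}$ are, respectively,
$$\mathbb E[\langle e,u-z\rangle\Psi_0(t_0+A)]\qquad\text{and}\qquad\mathbb E[\langle e,w_2\rangle\Psi_0(t_0+A)-\Psi_1(t_0+A)].$$

Expand each $\Psi_j$ around $t_0$ to order $k-1$. The resulting integrands are polynomials in $z$ of degree at most $2k-1$. By Lemma 2, their expectations agree under $M_v$ and $M_0$.

By Lemma 3, each Taylor remainder is at most $(50k|A|)^k/k!\le(150|A|)^k$. We have $\|u\|\le2R$, $\|\delta v\|\le\lambda$ and $Q_{\delta v}\le2Q_0$. Lemma 2 thus gives $(\mathbb E|A|^k)^{1/k}\le Cc_3$ under both laws. For small $c_3$, the remainders have expected absolute value at most $2^{-k}$. Their multipliers are at most $3R$. Since $R\le1/\tau$, a large $C_1$ ensures that
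$$\|T_{M_v}(w,\rho)-T_{M_0}(w,\rho)\|\le CR2^{-k/2}\le\tau$$
for every $v$ and every permitted query.

**Conclusion.** Every query may be answered by $T_{M_0}$, whatever $v$ is. Lemma 1 then gives error at least $m\delta^2/8$ for some $v$. We have $m\sigma^2/n\ge\alpha\sigma/\sqrt n\ge r$. From $m+k\le\alpha\sqrt n/\sigma+2k$ and $R\ge1$ we also get $\alpha^2\lambda^2\ge cr/k$. Hence $m\delta^2\ge cr/k^4$. ∎

### B.2 Filtering from the Characteristic Function

**Lemma 4.** *Let $M=(1-\alpha)P+\alpha Q$ be supported on the unit ball, with $\alpha\le1/50$. Suppose $P$ has mean $\mu$ and covariance at most $s^2I$, where $s\le1$. Let $N\ge d/(\alpha s)$. For an absolute constant $C_0\ge1$, suppose that $\varphi(\omega)=\mathbb E_Me^{i\langle\omega,x\rangle}$ can be evaluated to accuracy $N^{-C_0}$ whenever $\|\omega\|^2\le C_0\alpha\log N/s^2$. Then in time $\operatorname{poly}(N)$ one can find $\hat x$ in the unit ball with $\|\hat x-\mu\|^2\le C\alpha s^2$, with probability at least $1-N^{-10}$.*

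*Proof.* We run a soft spectral filter and then show how to compute the moments that it needs.

**The filter.** Maintain a weight function $W$ with values in $(0,1]$, initially $W\equiv1$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $M$ reweighted by $W$, and put $\lambda=\|\Sigma\|$. Compute $\hat x$ in the unit ball and a symmetric $\hat\Sigma$ with
$$\|\hat x-\bar x\|\le s\sqrt\alpha,\qquad\|\hat\Sigma-\Sigma\|\le s^2. \tag{8}$$
If the top eigenvalue of $\hat\Sigma$ is at most $100s^2$, return $\hat x$. Otherwise take a top unit eigenvector $v$ and multiply $W$ by $e^{-S/4}$, where $S(x)=\langle v,x-\hat x\rangle^2\le4$.

We claim that the filter preserves
$$(1-\alpha)\mathbb E_P(1-W)\le\alpha\,\mathbb E_Q(1-W). \tag{9}$$
Suppose (9) holds. Then $\mathbb E_MW\ge1-2\alpha$, the reweighted contamination is at most $\alpha$, and $p:=\mathbb E_P(1-W)\le\alpha/(1-\alpha)$. By Cauchy–Schwarz, the reweighted clean mean is within $s\sqrt p/(1-p)$ of $\mu$. By the covariance decomposition of a mixture, it is within $\sqrt{\alpha\lambda/(1-\alpha)}$ of $\bar x$. With (8), this gives
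$$\|\hat x-\mu\|^2\le8\alpha(s^2+\lambda). \tag{10}$$
At termination $\lambda\le101s^2$, so (10) is the desired bound.

At an update, $\lambda\ge99s^2$ and $v^\top\Sigma v\ge\lambda-2s^2\ge0.97\lambda$. Since $S/8\le1-e^{-S/4}\le S/4$, the total mass removed is at least $0.96\cdot0.97\lambda/8\ge\lambda/10$. By (10), the clean mass removed is at most $\frac14(s^2+\|\hat x-\mu\|^2)\le\lambda/20$. So (9) is preserved. Each update removes mass at least $9s^2$, and at most $2\alpha$ is removed in total. There are thus at most $\alpha/s^2$ updates, and we impose this cap in every run.

**The moments.** For independent standard Gaussians $g_j$, the weight after any number of updates is
$$W(x)=\mathbb E_g\exp\Big(\frac i{\sqrt2}\sum_jg_j\langle v_j,x-\hat x_j\rangle\Big).$$
This is an average of known phases times $e^{i\langle\omega,x\rangle}$, where $\omega=\sum_jg_jv_j/\sqrt2$ is Gaussian with $\mathbb E\|\omega\|^2\le\alpha/s^2$. Diagonalizing its covariance and applying Jensen's inequality gives $\Pr(\|\omega\|^2>t\alpha/s^2)\le\sqrt2e^{-t/4}$.

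For (8), it suffices to estimate $\mathbb E_MW$, $\mathbb E_M[Wx_a]$ and $\mathbb E_M[Wx_ax_b]$ to accuracy $N^{-3}$. Replace each factor $x_a$ by $\sin(hx_a)/h$ with $h=N^{-2}$, at a cost of at most $h^2$. Each moment becomes the expectation over $g$ of a quantity of modulus at most $1$. That quantity is a combination of at most four values of $\varphi$ within distance $2h$ of $\omega$, with coefficients of total modulus at most $h^{-2}$.

Replace it by zero when $\|\omega\|^2>20\alpha\log N/s^2$, which costs at most $\sqrt2N^{-5}$. Then average over $\operatorname{poly}(N)$ draws. For large $C_0$, Hoeffding's inequality and a union bound over moments and rounds complete the proof. ∎

### B.3 The Upper Bound

Let $N=d/(\alpha\sigma)$. Fix a smooth $2\pi$-periodic function that has mean zero and equals $1$ on $[0,\frac12]$. Write it as $\sum_{j\ne0}a_je^{iju}$, where $|a_j|\le C/j^2$. Evaluating it at $u=\|x\|^2/2$ shows that, on the unit ball,
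$$e^{i\langle\omega,x\rangle}=\sum_{j\neq0}a_j\exp\Big(ij\big[f(w_j;x)-\tfrac12\|w_j\|^2\big]\Big),\qquad w_j=-\omega/j.$$
If $\|\omega\|\le R$, every $w_j$ is permitted and its losses are at most $2R^2\le2N^2$. Truncate the series and apply (2). This evaluates $\varphi(\omega)$ to accuracy $N^{-C_0}$ with polynomially many queries. The finite differences in Lemma 4, with $W\equiv1$, then give the mean and covariance of $M$ with the accuracy (8) for $s=\sigma$.

**The rate $\alpha^2/R^2$.** Put $s^2=C_0\alpha\log N/R^2$, which is at least $\sigma^2$. If $s\le1$, Lemma 4 gives error $O(\alpha s^2+N^{-10})=O(\Lambda\alpha^2/R^2)$. If $s>1$, the estimated mean of $M$ has error $O(\alpha^2+\alpha\sigma^2)=O(\alpha s^2)$.

**The rate $\alpha\sigma/\sqrt n$.** Let $u$ be the difference between the means of $Q$ and $P$. Then
$$\operatorname{Cov}(M)=(1-\alpha)\operatorname{Cov}(P)+\alpha\operatorname{Cov}(Q)+\alpha(1-\alpha)uu^\top.$$
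The last two terms have total trace at most $5\alpha$. Put $m=\lfloor\alpha\sqrt n/\sigma\rfloor$, and let $\Pi$ project onto the top $m$ eigenvectors of the estimated covariance. Weyl's inequality gives
$$\alpha(1-\alpha)\|(I-\Pi)u\|^2\le3\sigma^2+\frac{5\alpha}{m+1}.$$
Use the labeled sample mean on the range of $\Pi$, and the estimated mean of $M$ on its orthogonal complement. The projection is independent of the labeled sample, and the mean of $M$ has bias $\alpha u$. The error is therefore
$$O\Big(\frac{m\sigma^2}n+\alpha\sigma^2+\frac{\alpha^2}{m+1}\Big)=O\Big(\frac{\alpha\sigma}{\sqrt n}\Big).$$
Choose whichever estimator has the smaller bound. ∎

## C Proof of Theorem 3

Suppose $\Delta(w)\le1$. By (5), the test $f(w;\xi)\le10$ keeps every clean example. Conditional on this test, $x=\nabla f(w;\xi)/5$ lies in the unit ball. Its law has contamination at most $\alpha$, and its clean part has mean $\nabla F(w)/5$ and covariance at most $\sigma^2I$. Counting some clean mass as wrong makes the contamination exactly $\alpha$.

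For a frequency $\omega$, put $w'=w+h\omega/5$. Smoothness gives
$$\Big|\frac{f(w';\xi)-f(w;\xi)}h-\langle\omega,x\rangle\Big|\le\frac{h\|\omega\|^2}{50}.$$
Paired queries give the conditional distribution function of this difference quotient, after division by the selected mass. That mass is at least $1-\alpha$ and is itself the answer to the query $(w,10,w,0)$.

Take $h$ and the tolerance inverse-polynomially small. The step-function approximation (2) then evaluates the characteristic function of $x$ as Lemma 4 requires for $s=\sigma$. We obtain a vector $g$ with $\|g\|\le5$ such that $\|g-\nabla F(w)\|^2\le C\alpha\sigma^2$ with probability at least $1-N^{-10}$. On this event, (6) gives
$$\Delta(w-g)\le\tfrac34\Delta(w)+C_2\alpha\sigma^2$$
for an absolute constant $C_2$.

If $4C_2\alpha\sigma^2>1$, output $0$. Otherwise iterate this update from $0$. Unless an estimate fails, $\Delta$ stays at most $1$ and is $O(\alpha\sigma^2)$ after $T=O(\log N)$ steps.

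Some estimate fails with probability at most $TN^{-10}$. We clip every $g$ to norm $5$, so in every run $\|w_T\|\le5T$ and $F(w_T)\le2+25T^2$. Since $\alpha\sigma^2\ge N^{-2}$, failures add $O(\alpha\sigma^2)$ to the expected error. ∎
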